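# The Number of Passes for SVD-Truncated Least-Squares at a Given Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many passes over an $m\times n$ matrix $A$ are needed to approximate the SVD-truncated solution $x_k=A_k^\dagger b$ to additive error $\varepsilon\le10^{-6}$. A pass multiplies $A$ or $A^T$ by $w>2k$ vectors, in exact arithmetic. The algorithm is given a cutoff separating $\sigma_{k+1}$ from $\sigma_k$ with relative gap $g\le1$, and $\sigma_1$ is unrestricted. We assume that $1/g$ and $1/\varepsilon$ are $(n/w)^{o(1)}$, and that $k$ is at least the solution $q$ of
$$q\cdot\operatorname{arcsinh}\Big(\frac{qg}{\pi\ln(1/\varepsilon)}\Big)=\frac12\ln\frac nw .$$
We show that, as $\varepsilon\to0$, the optimal number of passes over all adaptive randomized algorithms is $(1+o(1))q$. For fixed $g$ and $\varepsilon$ it is $(\frac12+o(1))\ln(n/w)/\ln\ln(n/w)$. Algorithms that process $A$ obliviously to $b$, such as that of Boutsidis and Magdon-Ismail, need $\Omega(\ln(n/w)/\sqrt g)$ passes even when they know the cutoff.

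## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ with $m\ge n$, and let $b\in\mathbb R^m$. Truncating the SVD of $A$ after $k$ terms regularizes the problem $\min_x\|Ax-b\|$ and gives the solution
$$x_k=A_k^\dagger b=V_k\Sigma_k^{-1}U_k^Tb .$$
Boutsidis and Magdon-Ismail [3] approximate $x_k$ in two steps. They build an approximation to $A_k$ by subspace iteration, without looking at $b$, and then regress on it. The factor $\log n$ in their running time, roughly $O(\mathrm{nnz}(A)\,k\log n)$, counts passes over $A$. We ask how far this factor can be reduced.

A *pass of width $w$* multiplies $A$ or $A^T$ by at most $w$ vectors. These vectors may depend arbitrarily on $b$, on earlier passes and on random choices. There is no other access to $A$, and arithmetic is exact. An algorithm is *oblivious* if it sees $b$ only after its last pass. With $p$ iterations, the algorithm of [3] is oblivious and makes $2p+2$ passes of width $k$.

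As in [2, 8], the algorithm is told where the spectrum is cut. We scale the cutoff to 1, so that for a known $g$,
$$\sigma_{k+1}(A)\le1,\qquad \sigma_k(A)\ge1+g. \tag{1}$$
Nothing is assumed about $\sigma_1(A)$. On every such input, the output $\tilde x$ must satisfy, with probability at least $2/3$,
$$\|\tilde x-x_k\|\le\varepsilon\|b\|,\qquad \|A(\tilde x-x_k)\|\le\varepsilon\|b\|. \tag{2}$$
The second inequality implies the residual guarantee of [3]. Our lower bounds use only the first. Since $\|x_k\|\le\|b\|$, they also cover errors measured relative to $\|x_k\|$.

**Our contributions.** Theorem 4 gives an algorithm and a matching lower bound. It assumes that $g\le1$, that $\varepsilon\le10^{-6}$, and that $1/g$ and $1/\varepsilon$ are $(n/w)^{o(1)}$. The algorithm needs $w>2k$, and the lower bound needs $k$ to be at least about the number of passes. Theorem 8 treats oblivious algorithms. With $R=n/w$, two special cases are as follows, up to factors $1+o(1)$.

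| Regime | Optimal number of passes | Oblivious algorithms need |
|---|---|---|
| $g$ and $\varepsilon$ fixed | $\dfrac{\ln R}{2\ln\ln R}$ | $\dfrac{\ln R}{2\operatorname{arccosh}(1+g)}$ |
| $\varepsilon\to0$ and $g=o\Big(\dfrac{\ln(1/\varepsilon)}{\ln R}\Big)$ | $\sqrt{\dfrac{\pi\ln(1/\varepsilon)\ln R}{2g}}$ | $\dfrac{\ln R}{\sqrt{8g}}$ |

So an algorithm that uses $b$ and the cutoff can beat the logarithm, but it cannot remove the dependence on the dimension.

The reason is that a few passes on a random block already resolve the singular values far above the cutoff. A polynomial filter applied to $b$ therefore has to be accurate only on the rest of the spectrum. It may make very large errors where the block can repair them. Both bounds reduce to this weighted approximation problem.

## 2 Related Work

Block Krylov iteration finds the top singular subspace in $O(\log(n/\varepsilon)/\sqrt g)$ passes [12], which improves the gap dependence of the subspace iteration used in [3]. Mor-Yosef and Avron [11] analyze regression on an approximate subspace. These methods are oblivious.

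Frostig et al. [8], Allen-Zhu and Li [2], and Jin and Sidford [10] take the cutoff as given and avoid computing the subspace. They solve a sequence of linear systems. If those are solved by Krylov iterations, the number of passes grows with $\sigma_1$ or with $k$. To our knowledge, $O(\log(n/\varepsilon)/\sqrt g)$ was the best bound free of both. Iterating on $b$ and a random block together, as we do, was proposed for positive definite systems and ridge regression by Chen et al. [4].

The lower bound in [3] concerns the error caused by an oblivious approximation, not the cost of computing it. Simchowitz, El Alaoui and Recht [13] prove that finding the top subspace takes $\Omega(k\log n/\sqrt g)$ products in high dimension. They also bound the number of adaptive rounds for the top eigenvector, and Theorem 8 is a regression analogue of that bound. See [14] for recent bounds on low-rank approximation. These results concern finding the subspace, which an algorithm for (2) need not do.

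The closest work to our lower bound is that of Dereziński, Epperly and Meyer [7]. Building on Chewi et al. [5], they turn the uniform inapproximability of a function $f$ by polynomials into a lower bound for computing $f(A)b$. Their general theorem does not limit the number of eigenvalues above the cutoff. When that number is below the block width, uniform approximation is the wrong criterion: no polynomial approximates our step function uniformly on the unbounded range allowed by (1). Lemma 7 gives the criterion that replaces it. Our Lemma 6 is a version of the block Krylov reduction of [5].

## 3 Preliminaries

*Basic Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A_k=U_k\Sigma_kV_k^T$ for the truncated SVD. The Chebyshev polynomial of degree $q$ is $T_q$. We put $\bar T_q=\max\{1,|T_q|\}$, which is nondecreasing in the modulus of its real argument. Let
$$L=\ln(1/\varepsilon),\qquad B=\tfrac12\ln(n/w).$$
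All parameters may vary with $n$, and limits are taken as $n\to\infty$. Throughout, $1\le w\le n$ and
$$0<g\le1,\qquad 0<\varepsilon\le10^{-6},\qquad L+\ln(1/g)=o(B). \tag{3}$$

*The Pass Count.* For $\Lambda>0$, let $q_*(\Lambda)$ be the positive solution of
$$q\cdot\operatorname{arcsinh}\big(qg/(\pi\Lambda)\big)=B .$$
It increases with $\Lambda$, and $q_*(c\Lambda)\le c\,q_*(\Lambda)$ for $c\ge1$. Suppose $1\le\Lambda=o(B)$. Write $q_*=q_*(\Lambda)$ and $\eta_*=B/q_*$, so that $\sinh\eta_*=q_*g/(\pi\Lambda)$. Then
$$\frac{q_*}\Lambda\to\infty,\qquad g=o(\eta_*),\qquad \ln q_*=o(B),\qquad \frac{g}{\cosh\eta_*-1}+\frac{\coth(\eta_*/2)}{q_*}\to0. \tag{4}$$
The first claim follows from $B\le q_*^2/(\pi\Lambda)$. Concavity gives $\eta_*\ge g\operatorname{arcsinh}(q_*/(\pi\Lambda))$, which proves the second. Hence $q_*=o(B/g)$, which proves the third. The last expression equals $(\pi\Lambda+1)\coth(\eta_*/2)/q_*$, and this is at most $(\pi\Lambda+1)(1/q_*+2/B)$.

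*Random Matrix Theory.* A Gaussian matrix has independent standard normal entries.

**Lemma 1** ([6, Theorem II.13], [9, Proposition 10.2]). *Let $G$ be a $d\times t$ Gaussian matrix with $d\ge t$. Then $\mathbb E\|G\|\le\sqrt d+\sqrt t$. For $s>0$, each of the inequalities*
$$\|G\|\le\sqrt d+\sqrt t+s,\qquad \sigma_t(G)\ge\sqrt d-\sqrt t-s$$
*fails with probability at most $e^{-s^2/2}$. If $t\ge2$ and $d-t\ge2$, then $\mathbb E\|G^\dagger\|\le e\sqrt d/(d-t)$.*

*Weighted Polynomials.* Let $z_1,\dots,z_Q$ lie in the open upper half-plane. For real $\sigma$, let $W(\sigma)=c\prod_j|\sigma-z_j|$, where $c>0$. Given a real interval $[\alpha,\beta]$, let $\vartheta_j$ be the angle that it subtends at $z_j$. For $\alpha<\sigma<\beta$ define
$$\Phi(\sigma)=\sum_{j=1}^Q\operatorname{artanh}\frac{\sin(\vartheta_j/2)}{\cosh\ell_j(\sigma)},\qquad \ell_j(\sigma)=\frac12\ln\frac{|z_j-\alpha|\,(\beta-\sigma)}{|z_j-\beta|\,(\sigma-\alpha)} .$$
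Thus $\Phi\le\Theta:=\sum_j\operatorname{artanh}\sin(\vartheta_j/2)$. The next lemma rests on the classical construction of Chebyshev, Markov and Bernstein (see [1]).

**Lemma 2.**

(i) *There is a real polynomial $S$ of degree less than $Q$ such that $|(\sigma-\alpha)(\beta-\sigma)|\,S(\sigma)^2$ is at most $W^2$ outside $[\alpha,\beta]$ and equals $W^2\sinh^2\Phi$ in $(\alpha,\beta)$.*

(ii) *Let $W$ be even, $\alpha=1$ and $\beta\le3$. Suppose $\deg P\le Q$ and $|P(\sigma)|\le W(\sigma)$ whenever $|\sigma|\notin(1,\beta)$. Then, on all of $\mathbb R$,*
$$|P|\le W\exp\frac{\Theta}{1-(\beta-1)^2/25}.$$

*Proof.* See Appendix A. ∎

The following computation is the source of the constant $\pi$.

**Lemma 3.** *Let $\eta>0$, $r=\sinh(Q\eta)$, $W^2=1+T_Q^2/r^2$ and $[\alpha,\beta]\subseteq[1,1+2g]$. Suppose that $g/(\cosh\eta-1)+\coth(\eta/2)/Q\to0$. Then $\vartheta_j\to0$ and $|z_j-\alpha|/|z_j-\beta|\to1$, uniformly in $j$, and*
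$$\sum_{j=1}^Q\frac{\vartheta_j}2=(1+o(1))\,\frac{Q(\beta-\alpha)}{\pi\sinh\eta}.$$

*Proof.* The zeros of $W^2$ in the upper half-plane are $z_j=\cos(\theta_j-i\eta)$, where $\theta_j=(j-\frac12)\pi/Q$. They satisfy
$$\operatorname{Im}z_j=\sin\theta_j\sinh\eta,\qquad |z_j-1|=\cosh\eta-\cos\theta_j .$$
By hypothesis, $|z_j-\sigma|=(1+o(1))|z_j-1|$ uniformly in $j$ and in $\sigma\in[\alpha,\beta]$. Therefore
$$\vartheta_j=\int_\alpha^\beta\frac{\operatorname{Im}z_j}{|z_j-\sigma|^2}\,d\sigma=(1+o(1))(\beta-\alpha)\,h(\theta_j),\qquad h(\theta)=\frac{\sin\theta\sinh\eta}{(\cosh\eta-\cos\theta)^2}.$$
We have $h\le1/(\cosh\eta-1)$, so $\vartheta_j\to0$. Also $\int_0^\pi h=2/\sinh\eta$.

The sign of $h'$ is that of $\cos^2\theta+\cos\theta\cosh\eta-2$, which changes once on $[0,\pi]$. So the total variation of $h$ is at most $2/(\cosh\eta-1)$, and $\sum_jh(\theta_j)$ differs from $2Q/(\pi\sinh\eta)$ by at most this amount. The relative error is at most $\pi\coth(\eta/2)/Q\to0$. ∎

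## 4 Main Result

Put $L_-=L-\ln L-10$ and $L_+=L+2\ln L+12$. By (3), $L_-\ge1$ and $L_+\le2.5L$.

**Theorem 4.** *Assume (3) and fix $\delta\in(0,\frac12]$. The following hold for all large $n$.*

(a) *If $k\ge2$ and $w>2k$, there is an algorithm that makes at most $(1+2\delta)\,q_*(L_+)$ passes of width $w$ and achieves (2), with probability at least $0.9$, on every input satisfying (1).*

(b) *If $q_*(L)\le k\le n/2$, every algorithm that achieves $\|\tilde x-x_k\|\le\varepsilon\|b\|$, with probability at least $2/3$, on every input satisfying (1) makes more than $(1-\delta)\,q_*(L_-)$ passes of width $w$. This holds already for symmetric $n\times n$ matrices.*

If $\varepsilon\to0$, then $L_\pm\sim L$, and both $q_*(L_\pm)$ are $(1+o(1))q_*(L)$. If also $g=o(L/B)$, then $q_*(L)\sim\sqrt{\pi LB/g}$. If $g$ and $\varepsilon$ are fixed, both $q_*(L_\pm)$ are $(1+o(1))B/\ln B$. This gives the optimal values in Section 1.

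We prove (a) here and (b) in Section 5. Set
$$\varepsilon_1=\varepsilon/6,\qquad \Lambda=(1+\delta)L_+,\qquad \eta=B/q_*(\Lambda).$$
Let $Q$ be the least positive integer for which $r=\sinh(Q\eta)$ satisfies $r^2\ge10^4e^B/\varepsilon_1$. By (3) and (4), $2Q=(1+o(1))q_*(\Lambda)$.

**Lemma 5.** *For large $n$ there is an even polynomial $\psi$ of degree at most $2Q$ with*
$$|\psi(\sigma)|\le\varepsilon_1\sigma\quad(0\le\sigma\le1),\qquad |\psi(\sigma)-1|\le\varepsilon_1\Big(1+\frac{T_Q(\sigma)^2}{r^2}\Big)\quad(\sigma\ge1+g).$$

Define polynomials $\varphi_1,\varphi_2$ by $\psi(\sigma)=\sigma^2\varphi_1(\sigma^2)$ and $T_Q(\sigma)^2=\varphi_2(\sigma^2)$. The algorithm has two steps.

1. Draw an $n\times(w-1)$ Gaussian matrix $G$ and put $\hat G=G/\|G\|$. Compute
$$y=\varphi_1(A^TA)A^Tb,\qquad Z=\varphi_2(A^TA)\hat G .$$
2. Return $\tilde x=y+Z\hat c$, where $\hat c$ minimizes
$$F(c)=\|A(y+Zc)-b\|^2+\|c\|^2/\varepsilon_1^2 .$$

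One pass gives $A^Tb$. Then $2Q$ passes on the block $[A^Tb,\hat G]$ give $y$ and $Z$, and one more gives $A[y,Z]$. The total is $2Q+2$, which is at most $(1+2\delta)q_*(L_+)$ for large $n$. The polynomials do not depend on $A$ or $b$. Given them, the running time is $O(Qw(\mathrm{nnz}(A)+m)+mw^2)$.

### 4.1 Proof of Theorem 4(a)

*Proof of Lemma 5.* Take $S$ from Lemma 2(i), with $W^2=1+T_Q^2/r^2$, $\alpha=1+g/L$ and $\beta=1+g-g/L$. Define
$$I=\int_1^{1+g}S(t)^2\,dt,\qquad \psi(\sigma)=\frac1I\int_0^\sigma\big(S(t)^2-S(-t)^2\big)\,dt .$$

We first bound $I$ from below. By (4), Lemma 3 applies. It shows that $\Theta_0=\sum_j\sin(\vartheta_j/2)$ satisfies
$$2\Theta_0=(1+o(1))(1-2/L)(1+\delta)L_+ .$$
In particular $\Theta_0\le L_+\le L^2$. Let $\sigma=\frac{\alpha+\beta}2+s\frac{\beta-\alpha}2$ with $|s|\le1/(2L)$. Then $|\ell_j(\sigma)|\le o(1)+2|s|$. Using $1/\cosh\ell\ge1-\ell^2/2$ and $\operatorname{artanh}t\ge t$, we get for large $n$
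$$2\Phi(\sigma)\ge2(1-o(1)-4s^2)\,\Theta_0\ge(1-2/L)L_+-2\ge L_+-7 .$$
These $\sigma$ fill an interval of length $(\beta-\alpha)/(2L)$. On it we have $W\ge1$, $\sinh^2\Phi\ge e^{2\Phi}/5$ and $(\sigma-\alpha)(\beta-\sigma)\le(\beta-\alpha)^2/4$. Hence $I\ge2e^{L_+-7}/(5Lg)$, and
$$\frac{8L}{gI}\le20e^{-5}\varepsilon\le\varepsilon_1 .$$

The integral of $1/|(t-\alpha)(\beta-t)|$ over $\mathbb R\setminus(1,1+g)$ is at most $2L/g$. For $\sigma\ge1+g$, Lemma 2(i) therefore gives
$$|\psi(\sigma)-1|\le\frac1I\int_{[-\sigma,\sigma]\setminus(1,1+g)}S^2\le\frac{2L}{gI}\,W(\sigma)^2 .$$
On $[-1,1]$ we have $W^2\le2$. So for $\frac12\le\sigma\le1$ the same estimate gives $|\psi(\sigma)|\le4L/(gI)\le\varepsilon_1\sigma$. Finally, $S^2\le8$ on $[-\frac12,\frac12]$, so $|\psi(\sigma)|\le8\sigma/I\le\varepsilon_1\sigma$ for $0\le\sigma\le\frac12$. ∎

We now analyze the algorithm, taking $\|b\|=1$. The matrix $V_k^TG$ is Gaussian and has full row rank almost surely. Lemma 1 and Markov's inequality give, with probability at least $0.9$,
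$$\|(V_k^T\hat G)^\dagger\|\le40\sqrt n\cdot\frac{40e}{\sqrt{w-1}}\le10^4e^B .$$
Assume this event. Let $\Delta=T_Q(\Sigma_k)^2$, and define
$$a(c)=U_k^T\big(A(y+Zc)-b\big)=(\psi(\Sigma_k)-I_k)U_k^Tb+\Sigma_k\Delta V_k^T\hat Gc,$$
$$v=(I_m-U_kU_k^T)(Ay-b),\qquad M=(I_m-U_kU_k^T)AZ .$$
By (1) and Lemma 5, $\|v\|\le2$ and $\|M\|\le1$. Moreover,
$$F(c)=\|a(c)\|^2+\|v+Mc\|^2+\|c\|^2/\varepsilon_1^2 .$$

By Lemma 5, $a(0)=(I_k+\Delta/r^2)a'$ for some $a'$ with $\|a'\|\le\varepsilon_1$. The vector
$$c_0=-r^{-2}(V_k^T\hat G)^\dagger\Sigma_k^{-1}a'$$
satisfies $a(c_0)=a'$ and $\|c_0\|\le\varepsilon_1^2$. Thus $F(\hat c)\le F(c_0)\le\|v\|^2+7\varepsilon_1^2$. Since $\|v+M\hat c\|^2\ge\|v\|^2-4\|\hat c\|$, we obtain
$$\|a(\hat c)\|^2+\big(\|\hat c\|/\varepsilon_1-2\varepsilon_1\big)^2\le11\varepsilon_1^2 .$$
So $\|a(\hat c)\|\le4\varepsilon_1$ and $\|\hat c\|\le6\varepsilon_1^2\le\varepsilon_1$. It follows that
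$$\|\Sigma_kV_k^T(\tilde x-x_k)\|=\|a(\hat c)\|\le4\varepsilon_1,\qquad \|(I_n-V_kV_k^T)\tilde x\|\le\varepsilon_1+\|\hat c\|\le2\varepsilon_1 .$$
By (1), both errors in (2) are at most $6\varepsilon_1=\varepsilon$. ∎

## 5 Lower Bound: Fewer Passes Do Not Suffice

We show that every accurate algorithm yields a polynomial like the one in Lemma 5. The first step describes what an algorithm can output on a randomly rotated input.

**Lemma 6.** *Fix a diagonal $D\in\mathbb R^{n\times n}$ and $h\in\mathbb R^n$, and let $O$ be a uniformly random orthogonal matrix. Run a deterministic algorithm with $q$ passes of width $w$ on $A=ODO^T$ and $b=Oh$. Suppose $t=qw+1\le n/2$. Then $O$ can be coupled with an $n\times t$ Gaussian matrix $G$ so that, almost surely,*
$$O^T\tilde x=u(D)h+\sum_{l=0}^qD^lGp_l$$
*for some polynomial $u$ of degree at most $q$ and some $p_l\in\mathbb R^t$, which may depend on the outcome. If the algorithm is oblivious, $u$ can be taken constant.*

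*Proof.* See Appendix B. ∎

Let $\mathcal X=\{\sigma\in\mathbb R:|\sigma|\notin(1,1+g)\}$. Define $f(\sigma)=0$ for $|\sigma|\le1$ and $f(\sigma)=1/\sigma$ for $|\sigma|\ge1+g$. For symmetric $A$ satisfying (1), $x_k=f(A)b$.

**Lemma 7.** *Suppose an algorithm with $q\ge1$ passes of width $w$ has the guarantee in Theorem 4(b) on symmetric $n\times n$ inputs. Put $q'=0$ if it is oblivious and $q'=q$ otherwise. Suppose that $q'+2\le k\le n/2$ and*
$$r:=\frac{\sqrt{n/w}}{25(q+2)^{3/2}}\ge1 .$$
*Then some polynomial $u$ of degree at most $q'$ satisfies*
$$|u(\sigma)-f(\sigma)|\le E(\sigma):=2\varepsilon\big(1+\bar T_q(\sigma)/r\big)\qquad\text{for all }\sigma\in\mathcal X. \tag{5}$$

*Proof.* Suppose not. Each $\sigma$ imposes a closed convex constraint on the $q'+1$ coefficients of $u$, and any $q'+1$ of these constraints define a compact set. By compactness and Helly's theorem, (5) is already infeasible on some points $y_1,\dots,y_J\in\mathcal X$ with $J\le q'+2$.

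Separate the box $\prod_j[f(y_j)-E(y_j),f(y_j)+E(y_j)]$ from the subspace of value vectors of polynomials. This gives reals $\omega_j$ with $\sum_j|\omega_j|=1$ such that
$$\sum_j\omega_ju(y_j)=0\quad(\deg u\le q'),\qquad \sum_j\omega_jf(y_j)>\sum_j|\omega_j|E(y_j). \tag{6}$$

*The input.* Put $N=q+2$, $t=qw+1\le Nw$ and $d=\lfloor n/(4N)\rfloor$. Since $r\ge1$, we have $d\ge n/(8N)\ge36t$. Let $\xi_1,\dots,\xi_N$ be the zeros of $T_N$. The diagonal of $D$ consists of:

- each $y_j$, once;
- each $\xi_i$, repeated $d$ times;
- enough copies of $1+g$ that exactly $k$ entries have modulus at least $1+g$;
- zeros in the remaining positions.

This is possible because $J\le k$ and $k+N+Nd\le n$. Let $h$ have entry $h_j=\sqrt{(|\omega_j|+1/J)/2}$ at the position of $y_j$, and zeros elsewhere. Then $\|h\|=1$.

By averaging, fix the random choices of the algorithm so that it succeeds on $(ODO^T,Oh)$ with probability at least $2/3$ over $O$. Apply Lemma 6. Let $G_j$ be the row of $G$ at the position of $y_j$, and let $H_i$ be the $d\times t$ block at the positions of $\xi_i$. By Lemma 1 with $s=2\sqrt t$, the bounds
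$$\|G_j\|\le4\sqrt t,\qquad \sigma_t(H_i)\ge\sqrt d/2$$
hold for all $i,j$, except with probability at most $2Ne^{-2t}\le6e^{-4}$. Fix an outcome on which these bounds hold and the algorithm succeeds. Put $p(\sigma)=\sum_l\sigma^lp_l$.

*The contribution of $G$.* The true solution vanishes at the positions of the $\xi_i$. Hence $\sum_i\|H_ip(\xi_i)\|^2\le\varepsilon^2$, and so $\sum_i\|p(\xi_i)\|^2\le4\varepsilon^2/d$.

The polynomials $T_0,\dots,T_q$ are orthogonal on the points $\xi_i$, with squared norms at least $N/2$. Expanding $p$ in them and applying Cauchy–Schwarz gives
$$\|p(\sigma)\|^2\le2\bar T_q(\sigma)^2\sum_i\|p(\xi_i)\|^2 .$$
Therefore $|G_jp(y_j)|\le8\sqrt{2t/d}\;\varepsilon\,\bar T_q(y_j)$.

*The contradiction.* The error at the position of $y_j$ is
$$e_j=h_j\big(u(y_j)-f(y_j)\big)+G_jp(y_j),$$
and $\sum_je_j^2\le\varepsilon^2$. We have $|\omega_j|/h_j\le\sqrt{2|\omega_j|}$ and $1/h_j\le\sqrt{2N}$. By the first part of (6) and Cauchy–Schwarz,
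$$\sum_j\omega_jf(y_j)\le\sum_j\frac{|\omega_j|}{h_j}\big(|e_j|+|G_jp(y_j)|\big)\le\sqrt2\,\varepsilon+16\sqrt{Nt/d}\;\varepsilon\sum_j|\omega_j|\bar T_q(y_j).$$
Since $16\sqrt{Nt/d}\le16\sqrt{8N^3w/n}\le2/r$, this contradicts the second part of (6). ∎

### 5.1 Proof of Theorem 4(b)

Let $q_*=q_*(L_-)$ and $\eta_*=B/q_*$. Suppose that, for infinitely many $n$, some algorithm succeeds with $q=\lfloor(1-\delta)q_*\rfloor$ passes. All statements below are for large such $n$.

By (4), we have $q+2\le k$, and the number $r$ in Lemma 7 satisfies $\ln r=(1-o(1))B$. Let $u$ be the polynomial given by that lemma. Define $\eta$ by $\sinh(q\eta)=r$. Then $\eta\ge(1+\delta)\eta_*$, so $\sinh\eta\ge e^{\delta\eta_*}\sinh\eta_*$, and
$$\frac{qg}{\pi\sinh\eta}\le(1-\delta)\,e^{-\delta\eta_*}L_- . \tag{7}$$

The polynomial $\psi(\sigma)=\sigma u(\sigma)$ approximates a step. We take a difference to obtain a polynomial that is small on both sides of the gap. Let
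$$\nu=\lceil L\rceil,\qquad \lambda=(1+g)^{1/\nu},\qquad \beta=\lambda(1+g),\qquad P(\sigma)=\psi(\sigma)-\psi(\sigma/\lambda).$$
Since $\lambda-1\le g/\nu$, we have $\beta-1\le(1+2/L)g\le2g$.

If $|\sigma|\notin(1,\beta)$, then $|\sigma|$ and $|\sigma|/\lambda$ are both at most $1$ or both at least $1+g$. For such $\sigma$, (5) gives
$$|P(\sigma)|\le2|\sigma|E(\sigma)\le8\varepsilon W(\sigma),\qquad W(\sigma)^2:=(1+\sigma^2)\big(1+T_q(\sigma)^2/r^2\big).$$
Apply Lemma 2(ii) to $P/(8\varepsilon)$, with $Q=q+1$. It gives $|P|\le8\varepsilon We^K$ on $\mathbb R$, where $K=\Theta/(1-(\beta-1)^2/25)$.

We first bound $K$ from above. The zero of $W^2$ at $i$ contributes less than 1 to $\Theta$. Lemma 3 applies to the other $q$ zeros, by (4) and because $\eta\ge\eta_*$. With (7), this gives
$$\Theta\le1+(1+2/L)\,e^{-\delta\eta_*}L_- .$$
Also $1/(1-4g^2/25)\le\min\{2,e^g\}$, and $g\le\delta\eta_*$ by (4). Therefore
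$$K\le2+(1+2/L)L_-\le L_-+4=L-\ln L-6 .$$

We now bound $K$ from below. By (4), $\beta\le\cosh\eta$. So on $[1,\beta]$ we have $T_q\le\cosh(q\eta)\le\sqrt2\,r$ and $W\le6$. By (5), $|\psi(1)|\le4\varepsilon$ and $|\psi(1+g)-1|\le10\varepsilon$. Consequently,
$$\frac12\le\psi(1+g)-\psi(1)=\sum_{j=1}^{\nu}P(\lambda^j)\le2L\cdot48\,\varepsilon e^K .$$
Thus $K\ge L-\ln L-\ln192>L-\ln L-6$, a contradiction. ∎

### 5.2 Oblivious Algorithms

**Theorem 8.** *Assume (3) and $2\le k\le n/2$. Every oblivious algorithm with the guarantee in Theorem 4(b) makes at least $(1-o(1))B/\operatorname{arccosh}(1+g)$ passes of width $w$.*

*Proof.* Fix $\delta\in(0,1)$ and suppose that $q=\lfloor(1-\delta)B/\operatorname{arccosh}(1+g)\rfloor$ passes suffice. Then $q\le B/\sqrt g$, so $\ln r=(1-o(1))B$ in Lemma 7. That lemma gives a constant $u$ satisfying (5). Evaluating at $\sigma=1$ and $\sigma=1+g$, we get
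$$\frac12\le\frac1{1+g}\le4\varepsilon+2\varepsilon\big(1+T_q(1+g)/r\big).$$
Hence $T_q(1+g)\ge r$. But $T_q(1+g)\le e^{q\operatorname{arccosh}(1+g)}\le e^{(1-\delta)B}$, which is less than $r$ for large $n$. ∎

## A Proof of Lemma 2

Put $X=\sigma-\alpha$ and $Y=\beta-\sigma$. The number $(z_j-\alpha)/(\beta-z_j)$ has argument $\pi-\vartheta_j$. Its principal square root $\zeta_j$ therefore satisfies $\operatorname{Re}\zeta_j=|\zeta_j|\sin(\vartheta_j/2)>0$. The identity
$$(\beta-\alpha)(\sigma-z_j)=(\beta-z_j)(X-\zeta_j^2Y)$$
gives $W=c_1\prod_j|X-\zeta_j^2Y|$ for a constant $c_1>0$. Define
$$F_\pm=c_1\prod_{j=1}^Q\Big(X+|\zeta_j|^2Y\pm2\operatorname{Re}\zeta_j\sqrt{XY}\Big).$$
Multiplying factor by factor shows that $F_+F_-=W^2$. Outside $[\alpha,\beta]$, the numbers $F_\pm$ are complex conjugates, so $|F_\pm|=W$. Inside, all factors are positive and $F_+/F_-=e^{2\Phi}$, so $F_\pm=We^{\pm\Phi}$.

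(i) Take $S=(F_+-F_-)/(2\sqrt{XY})$. This is a real homogeneous polynomial of degree $Q-1$ in $X$ and $Y$. Both claims follow from the values of $F_\pm$ above.

(ii) Let $K=\ln\sup_{\mathbb R}|P|/W$. It is bounded above because $\deg P\le Q$, and we may assume $K>0$. The supremum is then attained in $(1,\beta)$ or in $(-\beta,-1)$. Since $W$ is even, we may reflect $P$ and assume that it is attained at some $\sigma_0\in(1,\beta)$.

Substitute $\zeta^2=X/Y$ and $\sqrt{XY}=\zeta Y$. The positive $\zeta$-axis corresponds to $(1,\beta)$, and the imaginary axis to the rest of the extended real line. Since $X+Y$ is constant, $P=Y^Q\tilde P(\zeta^2)$ for a polynomial $\tilde P$ of degree at most $Q$. Thus
$$\rho(\zeta):=\frac P{F_+}=\frac{\tilde P(\zeta^2)}{c_1\prod_j(\zeta+\zeta_j)(\zeta+\bar\zeta_j)}$$
is analytic and bounded on the closed right half-plane.

On the imaginary axis, $|\rho|=|P|/W$. This is at most 1, except on the segments $\pm i[t_1,t_2]$ that correspond to $[-\beta,-1]$, where it is at most $e^K$. Here $t_1^2=2/(\beta+1)$ and $t_2^2=(\beta+1)/(2\beta)$. Let $\zeta_0>0$ correspond to $\sigma_0$. The Poisson inequality for the subharmonic function $\ln|\rho|$ gives
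$$K-\Theta\le\ln|\rho(\zeta_0)|\le\frac{2K}\pi\int_{t_1}^{t_2}\frac{\zeta_0\,dt}{\zeta_0^2+t^2}\le\frac K\pi\ln\frac{t_2}{t_1}\le\frac{K(\beta-1)^2}{8\pi}.$$
The last step uses $t_2^2/t_1^2=1+(\beta-1)^2/(4\beta)$. The claim follows because $8\pi>25$. ∎

## B Proof of Lemma 6

We reveal $O$ on a growing subspace $\mathcal K$. Initially $\mathcal K=\operatorname{span}(h)$, or $\mathcal K=\{0\}$ for an oblivious algorithm. We maintain two properties:

- The revealed data determine everything that the algorithm has seen.
- Given the revealed data, $O$ is uniform among the orthogonal matrices with the revealed restriction to $\mathcal K$.

The second property is preserved when we reveal $Ov$ or $O^Tv$ for a vector $v$ determined by the revealed data, and enlarge $\mathcal K$ by $v$ or $O^Tv$ respectively.

Let $X$ be the block queried in pass $i$. As a function of the revealed data, choose an $n\times w$ matrix $Y$ with orthonormal columns orthogonal to $O\mathcal K$, such that the columns of $X$ lie in $O\mathcal K+\operatorname{range}(Y)$. Conditionally, $O^TY$ is a uniform frame in $\mathcal K^\perp$. The same distribution arises by projecting a fresh $n\times w$ Gaussian matrix $G^{(i)}$ onto $\mathcal K^\perp$ and applying Gram–Schmidt.

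Using independent randomness, draw $G^{(i)}$ from its conditional law given that this procedure returns $O^TY$. Then $G^{(i)}$ is Gaussian and independent of the earlier data, and it carries no information about $O$ beyond $O^TY$. Reveal both, so that $\mathcal K$ grows by $\operatorname{range}(G^{(i)})$.

Now $O^TX$ is known and its columns lie in $\mathcal K$. Add the columns of $DO^TX$ to $\mathcal K$ and reveal their images under $O$. These images form the answer $AX=A^TX$.

By induction, after pass $i$ the space $\mathcal K$ lies in the span of the vectors $D^lh$ and the columns of $D^lG^{(j)}$, for $l,j\le i$. For an oblivious algorithm the vectors $D^lh$ are not needed. In that case we add $h$ to $\mathcal K$ after the last pass and reveal $b=Oh$.

Finally, treat the output $\tilde x$ as a block of width one that receives no answer. This uses one more Gaussian column and places $O^T\tilde x$ in $\mathcal K$. The dimension of $\mathcal K$ never exceeds $2qw+2\le n$, so every step is possible. Collecting the $qw+1$ Gaussian columns into $G$ proves the lemma. ∎
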